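# Single-Loop Incremental Value Iteration for Time-Aggregated Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*—The incremental value iteration of Sun, Zhao and Luh solves a standard Markov decision process (MDP) before each change of its average cost estimate. It is shown that this inner loop can be removed, and that the reason is their use of the midrange of the Bellman residual. When the estimate is changed after every sweep and the sweeps are relaxed by one half, the maximum norm of the residual never increases for stepsizes below $2/B_u$, where $B_u$ bounds the expected segment lengths. The iterates converge geometrically on every finite model whose optimal average cost is independent of the initial state. A converse is also proved. Suppose that segment lengths may vary, and that one stepsize must serve all ergodic problems with given size and length bounds. Among the monotone, affine-equivariant, continuous statistics of the residual, the only ones that keep the residual bounded for all sizes are the fixed convex combinations of its maximum and its minimum.**

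***Index Terms*—Fractional cost, Gauss–Seidel iteration, Markov decision processes (MDPs), midrange, time aggregation, value iteration.**

## I. INTRODUCTION

Time aggregation [6] replaces an average cost MDP by the chain embedded in its controllable states. One step of that chain stands for a segment of the original process, whose expected length lies between two bounds $B_l$ and $B_u$. The unknown optimal cost then appears inside the Bellman operator, so value iteration has to carry an estimate $\delta$ of it. Sun, Zhao and Luh [14] use two loops. The inner loop runs value iteration with $\delta$ frozen until the residual is almost constant. The outer loop moves $\delta$ by a multiple of the midrange of the residual, that is, the mean of its largest and smallest entries.

Earlier single-loop methods either restrict the model or change the operator. The algorithm of Ren and Krogh [11] needs a state that is reached with positive probability from every state under every action, and its parameter depends on that probability. Bertsekas [5] treats standard unichain MDPs with a state that is recurrent under all policies, and obtains a Gauss–Seidel version. Schweitzer's transformation [12] needs no special state, but it divides each update by the segment length and so runs on the time scale of the shortest segment. Recent learning algorithms keep this division [15], [16], and [15] warns that the undivided update is prone to instability. The closest negative result is that of Antrobius and Zhang [2], who show that one linear rule for estimating the average cost can destabilize temporal difference learning.

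At the end of an inner loop of [14], all averages of the residual nearly agree, so the midrange looks like an incidental choice. This note asks which averages still work when the inner loop is deleted. Section II describes the model. Section III proves that the midrange works, as does every fixed convex combination of the maximum and the minimum. With relaxed sweeps, the only requirement on the model is a constant optimal average cost. For the midrange, the admissible stepsizes are determined exactly, and a Gauss–Seidel version converges without the recurrent state of [5]. Section IV proves the converse. Every monotone, affine-equivariant rule that is stable with a stepsize independent of the transition probabilities is close to such a combination on residuals without large gaps. Among continuous statistics, the characterization is exact. Section V gives three examples.

## II. THE TIME-AGGREGATED MODEL AND ITS RESIDUAL

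### A. Time-Aggregated MDPs

The notation follows [6] and [14]. A finite MDP has controllable states $\mathcal S_1=\{1,\dots,N\}$ and uncontrollable states $\mathcal S_2$, and $\mathcal S_1$ is reachable from every state. A segment runs from one visit to $\mathcal S_1$ until the next. If it starts at $i$ under action $a$, its expected cost is $H_f(i,a)$, its expected length is $H_1(i,a)\in[B_l,B_u]$ with $B_l\ge1$, and the next segment starts at $j$ with probability $\tilde p^a(i,j)$. For a stationary policy $\mathcal L$, these data are written $H_f^{\mathcal L}$, $H_1^{\mathcal L}$ and $\tilde P^{\mathcal L}$. Define

$$
(T_\delta g)(i)=\min_{a\in\mathcal A(i)}\Big\{H_f(i,a)-\delta H_1(i,a)+\sum_{j}\tilde p^a(i,j)g(j)\Big\}. \tag{1}
$$

A policy attaining all these minima is called greedy. The optimality equation is

$$
T_\delta g=g. \tag{2}
$$

It is solvable whenever the optimal average cost is a constant $\eta^*$, independent of the initial state. Indeed, the optimality equation of the original MDP then has a solution [10, Chs. 8 and 9], and eliminating $\mathcal S_2$ gives (2). This covers all weakly communicating MDPs, and in particular the ergodic ones of [14].

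### B. Residuals and Estimators

Let $\mathbf 1$ be the vector of ones, $\|\cdot\|$ the maximum norm, and $sp(d)=\max d-\min d$. The residual of $(g,\delta)$ is $d=T_\delta g-g$.

A small residual certifies a good policy. If $\|d\|\le\epsilon$, the vector $H_f^{\mathcal L}-\delta H_1^{\mathcal L}+(\tilde P^{\mathcal L}-I)g$ is at least $-\epsilon\mathbf 1$ for every policy, and at most $\epsilon\mathbf 1$ for a greedy one. Multiply it by the steady-state vector of any recurrent class. It follows that every policy has average cost at least $\delta-\epsilon/B_l$, and a greedy policy has average cost at most $\delta+\epsilon/B_l$, from every initial state. In particular, every solution of (2) has $\delta=\eta^*$.

An *estimator* is a map $\varphi:\mathbb R^N\to\mathbb R$ that is nondecreasing in each entry and affine-equivariant:

$$
\varphi(td+b\mathbf 1)=t\varphi(d)+b\qquad(t\ge0,\ b\in\mathbb R).
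$$

Similar conditions appear in [1]. An estimator is 1-Lipschitz and lies between $\min d$ and $\max d$. Examples are the mean, the median, the entry at a reference state, and the *Hurwicz rules* [3]

$$
\varphi_w(d)=w\max d+(1-w)\min d,\qquad 0\le w\le1.
$$

The midrange is $\varphi_{1/2}$.

## III. SINGLE-LOOP INCREMENTAL VALUE ITERATION

The following algorithm changes $\delta$ after every sweep. With $\varphi=\varphi_{1/2}$, $\lambda=1$ and $\alpha=1/B_u$, its updates are those of Algorithm 2 in [14] with the inner loop deleted.

**Algorithm 1 (A Single-Loop Algorithm)**

1) Choose $g_0$, $\delta_0$, an estimator $\varphi$, a stepsize $\alpha>0$, a relaxation factor $\lambda\in(0,1]$ and a tolerance $\epsilon>0$. Set $m=0$.
2) Compute $d_m=T_{\delta_m}g_m-g_m$ and a greedy policy $\mathcal L_m$.
3) If $\|d_m\|\le\epsilon$, output $\mathcal L_m$ and stop.
4) Let $c_m=\alpha\varphi(d_m)$ and
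$$g_{m+1}=g_m+\lambda d_m,\qquad \delta_{m+1}=\delta_m+c_m.$$
Increase $m$ by one and go to step 2).

The results below concern the infinite sequence obtained by ignoring step 3). Write $u_m=\max d_m$, $l_m=\min d_m$, $D_m=\|d_m\|$ and $A^{\mathcal L}=(1-\lambda)I+\lambda\tilde P^{\mathcal L}$. Using $\mathcal L_m$ in (1) at iteration $m+1$, and $\mathcal L_{m+1}$ at iteration $m$, gives

$$
A^{\mathcal L_{m+1}}d_m-c_mH_1^{\mathcal L_{m+1}}\ \le\ d_{m+1}\ \le\ A^{\mathcal L_m}d_m-c_mH_1^{\mathcal L_m}. \tag{3}
$$

Since these matrices are stochastic,

$$
\begin{aligned}
u_{m+1}&\le u_m-B_lc_m, & l_{m+1}&\ge l_m-B_uc_m &&\text{if } c_m\ge0,\\
u_{m+1}&\le u_m+B_u|c_m|, & l_{m+1}&\ge l_m+B_l|c_m| &&\text{if } c_m\le0.
\end{aligned} \tag{4}
$$

The first lemma is a one-sided form of the Baillon–Bruck bound [4] for a moving operator. Its random walk argument is adapted from [4] and [7].

*Lemma 1:* Let $\lambda=1/2$. For all $m\ge0$, $n\ge1$ and $v\in\mathbb R^N$,

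$$
u_{m+n}\le\max(T_{\delta_m}v-v)+r,\qquad l_{m+n}\ge\min(T_{\delta_m}v-v)-r,
$$

where

$$
r=\frac{2\,sp(g_m-v)}{\sqrt n}+B_u\sum_{k=m}^{m+n-1}|c_k|.
$$

*Proof:* Take $m=0$. Put $E_k=\max(T_{\delta_0}v-v)+B_u\sum_{j<k}|c_j|$ and $S_kx=T_{\delta_k}x-E_k\mathbf 1$. Each $S_k$ is monotone and commutes with the addition of constants. Moreover, $S_0v\le v$, and $S_kx\le S_jx$ for $k\ge j$.

Define $x_0=g_0$, $y_k=S_kx_k$ and $x_{k+1}=(x_k+y_k)/2$. Then $x_k-g_k$ is a constant vector, so $y_k-x_k=d_k-E_k\mathbf 1$. By induction, $x_k$ and $y_k$ are at most $v+\max(g_0-v)\mathbf 1$. Also, $\max(y_k-y_j)\le\max(x_k-x_j)$ for $k\ge j$. Let

$$
Z(k,j)=\tfrac12\max(x_k-x_j)+\tfrac12\max(y_k-x_j)\quad(k\ge j\ge0),\qquad Z(j-1,j)=0.
$$

Then $Z(k,0)\le sp(g_0-v)$. For $k\ge j\ge1$, expanding $x_k$ gives $\max(x_k-x_j)\le Z(k-1,j)$, and expanding $x_j$ gives $\max(y_k-x_j)\le Z(k,j-1)$. Thus

$$
Z(k,j)\le\tfrac12Z(k-1,j)+\tfrac12Z(k,j-1).
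$$

Start at $(n,n)$ and repeatedly lower one coordinate, chosen by a fair coin. Then $Z(n,n)$ is at most $sp(g_0-v)$ times the probability that $j=0$ occurs before $k<j$. On this event, the simple random walk $k-j$ makes $n$ upward steps before becoming negative. Hence it stays nonnegative for $2n$ steps, which has probability $\binom{2n}{n}4^{-n}\le n^{-1/2}$.

Since $Z(n,n)=(u_n-E_n)/2$, the first bound follows. The same argument for the maps $x\mapsto-T_\delta(-x)$ gives the second. □

*Theorem 1:* Let $\varphi=\varphi_w$ and $\alpha\max\{w,1-w\}B_u<1$.

a) For every $\lambda\in(0,1]$, the residuals are bounded and $\sum_m|c_m|<\infty$.

b) If $\lambda=1/2$ and (2) is solvable, then $d_m\to0$ and $\delta_m\to\eta^*$.

c) The conclusion of b) also holds for $\lambda=1$ if every $\tilde P^{\mathcal L}$ is irreducible and aperiodic.

*Proof:*

a) First let $0<w<1$, and put $V_m=\max\{wu_m,-(1-w)l_m\}\ge0$. If $c_m\ge0$, then $wu_m=V_m$ and $-(1-w)l_m=V_m-c_m/\alpha$. By (4),

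$$
wu_{m+1}\le V_m-wB_lc_m,\qquad -(1-w)l_{m+1}\le V_m-\big(1/\alpha-(1-w)B_u\big)c_m .
$$

The case $c_m\le0$ is symmetric. Therefore

$$
V_{m+1}\le V_m-\min\big\{wB_l,\ (1-w)B_l,\ 1/\alpha-\max\{w,1-w\}B_u\big\}\,|c_m|, \tag{5}
$$

and $\sum|c_m|<\infty$.

Next let $w=1$, so that $c_m=\alpha u_m$. While $u_m>0$, it decreases geometrically by (4). Once $u_m\le0$, we have $u_{m+1}\le(1-\alpha B_u)u_m\le0$ and $l_m+B_l|c_m|\le l_{m+1}\le0$. Again $\sum|c_m|<\infty$. The case $w=0$ is symmetric.

By (4), $u_m-B_u\sum_{k<m}|c_k|$ is nonincreasing and $l_m+B_u\sum_{k<m}|c_k|$ is nondecreasing. As $l_m\le u_m$, the sequences $u_m$, $l_m$, $\delta_m$ have finite limits $u_\infty$, $l_\infty$, $\delta_\infty$. Since $c_m\to0$,

$$
wu_\infty+(1-w)l_\infty=0,\qquad l_\infty\le0\le u_\infty. \tag{6}
$$

b) Let $n\to\infty$ and then $m\to\infty$ in Lemma 1. Whether or not (2) is solvable, this gives

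$$
u_\infty\le\max(T_{\delta_\infty}v-v),\qquad l_\infty\ge\min(T_{\delta_\infty}v-v)\qquad\text{for all }v. \tag{7}
$$

Choose $v$ with $T_{\eta^*}v=v$. If $\delta_\infty>\eta^*$, then (7) gives $u_\infty<0$. If $\delta_\infty<\eta^*$, it gives $l_\infty>0$. Both contradict (6). Hence $\delta_\infty=\eta^*$, and (6) and (7) give $u_\infty=l_\infty=0$.

c) The vectors $(I-\tilde P^{\mathcal L_m})g_m=H_f^{\mathcal L_m}-\delta_mH_1^{\mathcal L_m}-d_m$ are bounded. There are finitely many policies, and each $I-\tilde P^{\mathcal L}$ has only constant vectors in its kernel. So $sp(g_m)$ is bounded, and $g_m-g_m(1)\mathbf 1$ converges to some $v$ along a subsequence.

Along this subsequence, $d_{m+j}\to T_{\delta_\infty}^{j+1}v-T_{\delta_\infty}^jv$ for each fixed $j$. This limit therefore has span $u_\infty-l_\infty$ for every $j$. In standard value iteration, the span of successive differences tends to zero when all policies are unichain and aperiodic [10, Thm. 8.5.4]. Thus $u_\infty=l_\infty$, and both vanish by (6). Section II-B gives $\delta_m\to\eta^*$. □

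More can be said about the midrange. For an integer $J\ge0$, let $B_J$ be the smallest entry of $A^{\mathcal K_J}\cdots A^{\mathcal K_1}H_1^{\mathcal K_0}$ over all policies $\mathcal K_0,\dots,\mathcal K_J$. This is the least expected segment length after $J$ steps of the relaxed chain. It lies in $[B_l,B_u]$ and can be much larger than $B_l$.

*Theorem 2:* Let $\varphi=\varphi_{1/2}$, $\lambda=1/2$ and $0<\alpha<2/B_u$.

a) For any chain structure, $\|d_m\|$ is nonincreasing and converges to $\inf_{g,\delta}\|T_\delta g-g\|$.

b) If (2) is solvable, then $(g_m,\delta_m)$ converges geometrically to a solution.

c) Let $\alpha=1/((J+1)B_u)$ and $\Gamma\ge1$. Suppose that for each $m$ some solution $(g^*,\eta^*)$ of (2) satisfies

$$
sp(g_m-g^*)\le\Gamma\|d_m\|. \tag{8}
$$

Then, for $0<\epsilon<\|d_0\|$, we have $\|d_m\|\le\epsilon$ whenever

$$
m\ge(16\Gamma^2+J+2)\left\lceil 8(J+1)\frac{B_u}{B_J}\ln\frac{\|d_0\|}{\epsilon}\right\rceil .
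$$

*Proof:*

a) Here $V_m=D_m/2$, so (5) gives monotonicity. By (6), the limit of $D_m$ is $u_\infty=-l_\infty$. Take any $(v,\delta)$. If $\delta\le\delta_\infty$, then (7) gives $\max(T_\delta v-v)\ge u_\infty$. Otherwise it gives $\min(T_\delta v-v)\le l_\infty$. So no pair has a residual norm below the limit.

b) We first show that (8) holds for all large $m$, with some $\Gamma$. The pairs $(g,\delta)$ at which a given policy is greedy form a polyhedron, and the residual is affine on it. By Hoffman's bound [9], the distance to the solution set of a consistent system of linear inequalities is at most a constant times the largest violation. This gives (8) on each polyhedron that contains a zero of the residual. On every other nonempty polyhedron, the residual norm has a positive minimum, since minimizing it is a linear program. As $D_m\to0$, the iterates eventually avoid those polyhedra.

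For standard MDPs, geometric convergence goes back to [13], and Zurek and Chen [17] derive it from an error bound and [7]. Here the motion of $\delta$ must also be controlled. Suppose that, for some $J\ge0$ and $\theta>0$,

$$
D_{k+J+1}\le D_k-\theta|c_k|\qquad\text{for all }k. \tag{9}
$$

By (5), this holds with $J=0$ and $\theta=\min\{B_l,2/\alpha-B_u\}$.

Let (8) hold at $m$, and put $n=\lceil16\Gamma^2\rceil$ and $D'=D_{m+n+J+1}$. Apply Lemma 1 with $v=g^*$. If $\delta_m\ge\eta^*$, then $T_{\delta_m}g^*\le g^*$, so $u_{m+n}\le r$. Otherwise $-l_{m+n}\le r$. Since $u_{m+n}+l_{m+n}=2c_{m+n}/\alpha$, both cases give

$$
D'\le D_{m+n}\le\frac{D_m}{2}+B_u\sum_{k=m}^{m+n-1}|c_k|+\frac2\alpha|c_{m+n}|.
$$

By (9) and monotonicity, the sum is at most $(J+1)(D_m-D')/\theta$, and $|c_{m+n}|\le(D_m-D')/\theta$. Hence

$$
D'\le\Big(1-\frac1{2K+2}\Big)D_m,\qquad K=\frac{(J+1)B_u+2/\alpha}{\theta}. \tag{10}
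$$

Thus $D_m$ tends to zero geometrically, and so do the increments of $g_m$ and $\delta_m$. The limit solves (2) by continuity.

c) We prove (9) with $\theta=B_J$. Write $\mu_k=(u_k+l_k)/2$. By the symmetry of (3), we may assume $\mu_k\ge0$, so that $D_k=u_k$. Put $q_j=D_k+l_{k+j}$, so that $q_0=2\mu_k$.

As long as $\mu_{k+j}\ge0$, we have $2\mu_{k+j}\le q_j$, and (4) gives $q_{j+1}\ge(1-\alpha B_u/2)q_j$. Suppose that $\mu_{k+j}$ first becomes negative at some $j\le J+1$. Then $q_j\ge(1-j\alpha B_u/2)q_0\ge\mu_k$, and

$$
D_{k+J+1}\le D_{k+j}=-l_{k+j}\le D_k-\mu_k\le D_k-B_Jc_k .
$$

Otherwise $c_k,\dots,c_{k+J+1}\ge0$. Then $D_{k+J+1}=u_{k+J+1}$, and (3) gives

$$
d_{k+J+1}\le A^{\mathcal L_{k+J}}\cdots A^{\mathcal L_{k+1}}\big(D_k\mathbf 1-c_kH_1^{\mathcal L_k}\big)\le(D_k-B_Jc_k)\mathbf 1 .
$$

This proves (9). Now (10) holds for every $m$ with $K=3(J+1)B_u/B_J$, and iterating it gives the bound. □

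The range of $\alpha$ cannot be enlarged. For a single policy with $H_1=B_u\mathbf 1$ and $d_0=\mathbf 1$, every estimator gives

$$
d_m=(1-\alpha B_u)^m\mathbf 1. \tag{11}
$$

Algorithm 1 never divides by individual segment lengths, so it also applies to operators in which they are implicit. Define the Gauss–Seidel sweep $G_\delta$ by replacing $g(j)$ in (1) with $(G_\delta g)(j)$ for $j<i$. Let

$$
U(i)=\max_{a\in\mathcal A(i)}\Big\{H_1(i,a)+\sum_{j<i}\tilde p^a(i,j)U(j)\Big\}.
$$

This vector is computed in one sweep, and $U(i)\le iB_u$.

*Corollary 1:* Suppose that (2) is solvable. Run Algorithm 1 with $G_\delta$ in place of $T_\delta$, with $\varphi=\varphi_{1/2}$, $\lambda=1/2$ and $0<\alpha<2/\max U$. Then $(g_m,\delta_m)$ converges geometrically to a solution of (2).

*Proof:* By induction on $i$, the sweep under a fixed policy has the form $g\mapsto\bar H_f^{\mathcal L}-\delta\bar H_1^{\mathcal L}+\bar P^{\mathcal L}g$, where $\bar P^{\mathcal L}$ is stochastic and $B_l\mathbf 1\le\bar H_1^{\mathcal L}\le U$. The vector $G_\delta g$ is the minimum of these expressions, and one policy attains it in all entries. These are the only properties used in proving Theorem 2b). Finally, $G_\delta$ and $T_\delta$ have the same fixed points. □

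In particular, take $\mathcal S_2=\emptyset$. Then every $\alpha<2/N$ gives a convergent Gauss–Seidel value iteration for all standard $N$-state MDPs with constant optimal average cost.

## IV. THE STABLE ESTIMATORS

### A. Necessary Conditions for Stability

Fix $\lambda\in(0,1]$ and $1\le B_l<B_u$, and put

$$
\kappa=\frac{B_u-B_l}{B_u+B_l}.
$$

A *test problem* has $N$ embedded states, a single policy, a strictly positive matrix $\tilde P$, and lengths $H_1(i)\in[B_l,B_u]$. Each test problem arises by time aggregation from an ergodic chain. To see this, add an uncontrollable copy $i'$ of each state with $H_1(i)>1$. From $i$ or $i'$, jump according to $\tilde P(i,\cdot)$ with probability $1/H_1(i)$, and otherwise move to $i'$.

On a test problem, (3) becomes

$$
d_{m+1}=Ad_m-\alpha\varphi(d_m)H_1, \tag{12}
$$

and a suitable $H_f$ produces any prescribed $d_0$. Call $\varphi$ *stable* if there is one $\alpha>0$ for which every such sequence is bounded. This $\alpha$ may depend on $\varphi$, $N$, $\lambda$, $B_l$ and $B_u$. Hurwicz rules are stable by Theorem 1a).

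For a nonconstant vector $d$, let $\rho(d)$ be the largest gap between consecutive sorted entries, divided by $sp(d)$.

*Theorem 3:* Let $N\ge2$.

a) For every stable estimator $\varphi$, there is a $w\in[0,1]$ such that, for all nonconstant $d$,

$$
|\varphi(d)-\varphi_w(d)|\le C\rho(d)^{1/5}sp(d),\qquad C=\max\{38,\kappa^{-1/2}\}.
$$

b) Let $q$ be a probability row vector and $0<\chi\le1$. If $N\ge36/(\chi\kappa)$, then $\varphi(d)=(1-\chi)\varphi_{1/2}(d)+\chi\,qd$ is not stable.

The constant in a) does not depend on $N$ or on the stepsize, and $\varphi$ need not be symmetric or smooth. Part b) shows that any fixed admixture of the mean, or of a reference state, destroys the stability of the midrange on large problems. Both parts rest on a test problem whose residual rotates slowly.

### B. A Rotating Test Problem

Let $\mathrm i=\sqrt{-1}$ and $n\ge4$. Let the entries of $\zeta\in\mathbb C^N$ be $n$th roots of unity, with every root occurring. Choose

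$$
\beta>\tan(\pi/n),\qquad \nu=\mathrm i-\beta,\qquad 0<\sigma<\kappa,\qquad \omega\in\mathbb C,\ |\omega|=1 .
$$

We will use the bound $\tan(\pi/n)\le4/n$.

The matrix is obtained from an invariant polygon, as in Dmitriev and Dynkin [8]. At the vertex $1$, the direction $\nu$ points into the interior of the polygon spanned by the roots. So, for small $t>0$, each point $(1+t\nu/\lambda)\zeta_j$ is a convex combination of $\zeta_1,\dots,\zeta_N$ with strictly positive weights. Take these weights as row $j$ of $\tilde P$. Then $A\zeta=(1+t\nu)\zeta$. Let

$$
H_1=B\big(\mathbf 1+\sigma\operatorname{Re}(\omega\zeta)\big),\qquad B=(B_l+B_u)/2,\qquad\gamma=\alpha B .
$$

This defines a test problem.

The function $F(z)=\varphi(\operatorname{Re}(z\zeta))$ is positively homogeneous and 1-Lipschitz on $\mathbb C$. Recursion (12) preserves the form $d_m=b_m\mathbf 1+\operatorname{Re}(z_m\zeta)$. With $s_m=\varphi(d_m)=b_m+F(z_m)$, it reads

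$$
b_{m+1}=b_m-\gamma s_m,\qquad z_{m+1}=(1+t\nu)z_m-\gamma\sigma\omega s_m .
$$

Put $y_m=z_m-\sigma\omega b_m$. Then

$$
\begin{aligned}
y_{m+1}&=y_m+t\nu z_m,\\
s_{m+1}&=(1-\gamma)s_m+F(z_{m+1})-F(z_m),\\
z_m&=y_m+\sigma\omega\big(s_m-F(z_m)\big).
\end{aligned} \tag{13}
$$

The linear map $(b,z)\mapsto b\mathbf 1+\operatorname{Re}(z\zeta)$ is injective. Hence $d_m$ is unbounded whenever $y_m$ is.

*Lemma 2:* If $\varphi$ is stable and $n>\max\{5,\kappa^{-2}\}$, then

$$
\hat F=\frac1{2\pi}\int_{-\pi}^{\pi}F(e^{\mathrm i\psi})e^{-\mathrm i\psi}\,d\psi\qquad\text{satisfies}\qquad|\hat F|\le\frac{17}{\sqrt n}.
$$

*Proof:* Let $\alpha$ be a stepsize that witnesses stability. By (11), $\alpha B_u\le2$. Choose $\sigma=n^{-1/2}$, $\beta=5\sigma^2$, and $\omega$ with $-\mathrm i\omega\hat F=|\hat F|$. Then $\sigma<1/2$ and $|\nu|\le3/2$. Since $\gamma(1+\sigma)<\alpha B_u\le2$, we have

$$
\vartheta:=|1-\gamma|+\gamma\sigma<1 .
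$$

Start from $z_0=1$ and $b_0=-F(1)$, so that $s_0=0$ and $y_0\ne0$. Below, $t$ is sufficiently small, and the constants in $O(\cdot)$ do not depend on $m$ or $t$.

We claim that $|s_m|\le Mt|y_m|$ for all $m$, where $M=4/(1-\vartheta)$. If this holds at $m$, then (13) gives

$$
|z_m|\le\frac{|y_m|+\sigma|s_m|}{1-\sigma}\le2|y_m| .
$$

Therefore $|y_{m+1}|\ge(1-3t)|y_m|>0$, and

$$
|s_{m+1}|\le\vartheta|s_m|+t|\nu||z_m|\le(M-1)t|y_m|\le Mt|y_{m+1}| .
$$

This proves the claim.

Write $y_m=|y_m|e^{\mathrm i\psi_m}$. The last line of (13) gives $|z_m/y_m-1|\le2\sigma+O(t)$. Substituting this into the same line, and using the Lipschitz property of $F$, gives

$$
\Big|\frac{z_m}{y_m}-1+\sigma\omega F(e^{\mathrm i\psi_m})e^{-\mathrm i\psi_m}\Big|\le2\sigma^2+O(t).
$$

Let $p(\psi)=\operatorname{Re}\big(-\mathrm i\omega F(e^{\mathrm i\psi})e^{-\mathrm i\psi}\big)$. This function is Lipschitz, is bounded by $1$ in absolute value, and has mean $|\hat F|$. Take real and imaginary parts in $\ln(y_{m+1}/y_m)=t\nu z_m/y_m+O(t^2)$ to obtain

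$$
\begin{aligned}
\ln|y_{m+1}|-\ln|y_m|&\ge t\big(\sigma p(\psi_m)-\tfrac32\beta-3\sigma^2\big)-O(t^2),\\
|\psi_{m+1}-\psi_m-t|&\le3\sigma t+O(t^2).
\end{aligned}
$$

Let $Q$ be a periodic primitive of $p-|\hat F|$. Its derivative is Lipschitz and $|Q'|\le2$, so

$$
Q(\psi_{m+1})-Q(\psi_m)\le t\big(p(\psi_m)-|\hat F|+6\sigma\big)+O(t^2).
$$

Thus $W_m=\ln|y_m|-\sigma Q(\psi_m)$ satisfies

$$
W_{m+1}-W_m\ge t\sigma\big(|\hat F|-16.5\,\sigma\big)-O(t^2).
$$

If $|\hat F|>17\sigma$, the right side is a positive constant for small $t$. As $Q$ is bounded, $|y_m|$ then grows exponentially, which contradicts stability. □

### C. Proof of the Characterization

*Proof of Theorem 3:*

a) Let $n>\max\{5,\kappa^{-2}\}$ be even. Say that a vector in $[-1,1]^N$ *carries a clock* on a list $R=(j_1,\dots,j_n)$ of distinct states if its entry at $j_k$ is $\cos(2\pi k/n)$ for each $k$. We first show that

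$$
|\varphi(x)-\varphi(x')|\le30\,n^{-1/4}\quad\text{if }x,x'\text{ carry a clock on the same list}. \tag{14}
$$

Let $\zeta^\pm$ equal $e^{2\pi\mathrm ik/n}$ at $j_k$, and $\pm1$ outside $R$. Let $F^\pm$ be the corresponding functions, and put $\Delta(\psi)=F^+(e^{\mathrm i\psi})-F^-(e^{\mathrm i\psi})$. By monotonicity, $\Delta(\psi)\cos\psi\ge0$, and the left side of (14) is at most $\Delta(0)\le2$.

The function $\Delta$ is 2-Lipschitz, and $\cos\psi\ge1/2$ for $|\psi|\le\Delta(0)/2$. Lemma 2 now gives

$$
\frac{\Delta(0)^2}{4}\le\int_{-\pi}^{\pi}\Delta(\psi)\cos\psi\,d\psi=2\pi\operatorname{Re}(\hat F^+-\hat F^-)\le\frac{68\pi}{\sqrt n}.
$$

Since $272\pi<900$, this proves (14).

Let $v$ have $N$ equally spaced entries from $-1$ to $1$, and define $w$ by $\varphi(v)=2w-1$. By equivariance, it suffices to consider $d$ with $\min d=-1$ and $\max d=1$. Then $\varphi_w(d)=\varphi(v)$ and $\rho(v)\le\rho:=\rho(d)$. We may assume $C\rho^{1/5}<1$, since otherwise the assertion is trivial. Choose an even $n$ with

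$$
\rho^{-4/5}\le n\le2\rho^{-4/5}.
$$

Then $n>C^4\ge\max\{5,\kappa^{-2}\}$ and $4n\rho<1$.

Each half-open subinterval of $[-1,1]$ of length $2\rho$ contains an entry of $d$ and an entry of $v$. So each point of $[-1,1]$ is within $4n\rho$ of at least $2n$ entries of each vector. Choosing states one at a time, we obtain disjoint lists $R$ and $R'$ such that $d$ is within $4n\rho$ of a vector carrying a clock on $R$, and $v$ is within $4n\rho$ of a vector carrying a clock on $R'$.

Because the lists are disjoint, some vector carries a clock on both. Applying (14) twice gives

$$
|\varphi(d)-\varphi(v)|\le8n\rho+60\,n^{-1/4}\le76\rho^{1/5}=38\rho^{1/5}sp(d).
$$

b) Fix any $\alpha>0$. Let $n$ be the largest even integer not exceeding $N/2$, so that $n>16/(\chi\kappa)$. Assign the roots other than $1$ to the $n-1$ states of least weight under $q$, and assign $1$ to all other states. Averaged over these assignments, $1-\operatorname{Re}(q\zeta)$ is at most $n/N$. Hence one of them has $|q\zeta|\ge1/2$. Since $\kappa\chi/2>8/n$, we can choose $\sigma<\kappa$ and $\beta>\tan(\pi/n)$ with

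$$
\sigma\chi|q\zeta|>2\beta .
$$

As $n$ is even, $\operatorname{Re}(z\zeta)$ has midrange zero. Thus $F(z)=\chi\operatorname{Re}(z\,q\zeta)$ is linear over the reals. Choose $\omega$ with $\omega\,q\zeta=\mathrm i|q\zeta|$. Then $F(\omega)=0$, $F(\nu\omega)=-\chi|q\zeta|$ and $F(z_m)=F(y_m)$.

Now (13) is a linear recursion in $(y,s)\in\mathbb R^2\times\mathbb R$, and at $t=0$ its matrix is $\operatorname{diag}(1,1,1-\gamma)$. Its $y$-block is $I+t\Lambda$, where $\Lambda y=\nu(y-\sigma\omega F(y))$, and its off-diagonal blocks are $O(t)$. The two eigenvalues near $1$ therefore have sum

$$
2+t\operatorname{tr}\Lambda+O(t^2)=2+t\big(\sigma\chi|q\zeta|-2\beta\big)+O(t^2).
$$

For small $t$ this exceeds $2$. So one eigenvalue has modulus greater than $1$, and some solution is unbounded. □

Usually one formula is used for all problem sizes. Call a family of estimators, one for each $N$, a *continuous statistic* if two conditions hold. First, $\varphi(d)$ depends only on the empirical distribution of the entries of $d$. Second, $\varphi(d^k)\to\varphi(d)$ whenever the vectors $d^k$ have the same maximum and minimum as $d$, and their empirical distributions converge to that of $d$ in total variation. Means, trimmed means, Hurwicz rules and their convex combinations all qualify.

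*Corollary 2:* Let $B_l<B_u$. A continuous statistic is stable for every $N$ if and only if it equals $\varphi_w$ for some $w\in[0,1]$.

*Proof:* Sufficiency is Theorem 1a). For necessity, take two vectors $d$ and $\bar d$ with minimum $-1$ and maximum $1$. After replication, they have the same length. Let $d^k$ consist of $k^2$ copies of $d$, together with $k+1$ equally spaced points from $-1$ to $1$. Define $\bar d^k$ in the same way.

These two vectors have a common length, and both have $\rho\le1/k$. Theorem 3a) gives $|\varphi(d^k)-\varphi(\bar d^k)|\le4Ck^{-1/5}$. By continuity, $\varphi(d)=\varphi(\bar d)$. Write this common value as $2w-1$. Equivariance gives $\varphi=\varphi_w$. □

## V. EXAMPLES

The first example shows why relaxation is needed. Let $\mathcal S_1=\{1,2\}$ and $\mathcal S_2=\{3\}$. The chain moves from $2$ to $1$, from $1$ to $3$, and from $3$ to either $3$ or $2$ with equal probabilities. It is irreducible and aperiodic, but its embedded chain has period two. With $\delta$ frozen and $\lambda=1$, the two entries of the residual are exchanged forever. The ergodicity assumption in [14] must therefore be read as including aperiodicity of the embedded chain. Theorem 2 covers this example as it stands.

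The second example shows that the estimator matters even on three states. Let $\tilde P$ stay in place with probability $0.8$ and otherwise advance along the cycle $1\to2\to3\to1$. Take $H_1=(1,1,100)^T$, $\lambda=1/2$ and the stepsize $\alpha=1/B_u=0.01$ of [14]. The midrange converges by Theorem 2. For the reference-state rule $\varphi(d)=d(1)$, recursion (12) has the matrix

$$
\begin{bmatrix}0.89&0.1&0\\-0.01&0.9&0.1\\-0.9&0&0.9\end{bmatrix}.
$$

Its determinant is $0.7128$, and its characteristic polynomial changes sign on $(0.69,0.70)$. The other two eigenvalues thus have product greater than $1$, and the iteration diverges from almost every start.

The third example compares rates. Suppose that every embedded transition probability is at least $\xi/N$, and that the average of $\min_aH_1(i,a)$ over the states is at least $\xi B_u$, where $0<\xi\le1$. For $\lambda=1/2$ and $J=1$, this gives $B_J\ge\xi^2B_u/2$.

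Comparing greedy policies as in (3) shows that any residual can be written as

$$
d=(P-I)(g-g^*)-(\delta-\eta^*)h,
$$

where $P$ and $h$ are the transition matrix and length vector of a randomized policy. Multiplying by the steady-state vector of $P$ gives $|\delta-\eta^*|B_u\le\xi^{-2}\|d\|$. Since $P$ contracts spans by the factor $1-\xi$, condition (8) holds with $\Gamma=3\xi^{-3}$. For fixed $\xi$, Theorem 2c) therefore gives $O(1+\ln(\|d_0\|/\epsilon))$ sweeps, however large $B_u/B_l$ is.

One such problem, with $\xi=2/3$, has three states, uniform transitions and $H_1=(1,B_u,B_u)^T$. Schweitzer's transformation [12] turns it into the matrix $I+\tau\operatorname{diag}(H_1)^{-1}(\tilde P-I)$, which is stochastic only for $\tau\le3/2$. The vector $(0,1,-1)^T$ is an eigenvector with eigenvalue $1-\tau/B_u$. Value iteration on the transformed problem thus needs on the order of $B_u$ sweeps for each halving of this error component.

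## VI. CONCLUDING REMARKS

The inner loop of incremental value iteration can be removed because a midrange update cannot increase the maximum norm of the residual when $\alpha<2/B_u$. With sweeps relaxed by one half, the resulting algorithm converges geometrically whenever the optimality equation is solvable. It needs neither the ergodicity of [14], the special states of [5] and [11], nor the rescaling of [12]. When segment lengths may vary, the Hurwicz rules are the only continuous statistics that are stable for all problem sizes with stepsizes independent of the transition probabilities.

Some questions remain open. The constant in Theorem 3a) makes that bound informative only for very large $N$, and the exponent $1/5$ is not claimed to be sharp. The stable estimators for one fixed $N$ are not characterized exactly. Rules that use past residuals, or that are not monotone and affine-equivariant, lie outside the converse.
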